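\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pf}{\noindent\emph{\textbf{Proof}}: }
\newcommand{\eop}{\hspace{\stretch{1}}\rule{1ex}{1ex}\medskip}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tman}{\tau_{\rm man}}
\newcommand{\tnoise}{\tau_{\rm noise}}
\newcommand{\tbare}{\tau_{\rm bare}}

\title{Session-Length Thresholds for Fair Channel Sharing among
Anonymous Selfish Users, with and without Intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known number $n$ of anonymous selfish users share a collision
channel, hear whether each slot is idle, a success or a collision, and
discount by $1-1/T$. We ask what utilization a symmetric Nash
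equilibrium can reach if it is fair, meaning that no user ever gets
more than twice an equal share of the channel. Arbitrary adaptive
protocols and deviations are allowed. With a manager who can listen
and jam, the answer is $\exp(-n\log_2 n/T)+o(1)$ as $n\to\infty$,
uniformly in $T$. The same value is attained without a manager if
users can send noise that is heard as a collision. With neither a
manager nor noise, utilization tends to zero in every fair equilibrium
when $T=o(n^{4/3}/(\ln n)^{2/3})$, while with public randomization it
can tend to one when $T/n^{4/3}\to\infty$. Intervention thus lowers
the session length needed for fair and efficient sharing from
$n^{4/3+o(1)}$ to the order of $n\log n$.
\end{abstract}

\section{Introduction}
A user of a collision channel never loses in the current slot by
transmitting, so selfish users tend to block one another completely.
Park and van der Schaar \cite{ps} proposed to prevent this by
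intervention. A manager, who gains nothing from his own packets,
commits to a rule for transmitting in response to the users. In their
model each user keeps one transmission probability for the whole
session, so the best symmetric target uses about $1/e$ of the slots.
The time that the manager needs for observation is neglected. Their
paper closes with two questions: whether intervention can also
coordinate the users, and whether the users can take over the work of
the manager.

Later work on intervention in random access accounts for estimation
errors but keeps the fixed transmission probabilities
\cite{psimp,canzian}. For the channel without a manager, Phan, Park and
van der Schaar \cite{phan} use review strategies to obtain approximate
Nash equilibria near the same target, with long-run average payoffs.
Obedient users can do better by using the channel feedback to settle
into time division \cite{memory}. Selfish players of repeated
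allocation games can likewise randomize until symmetry is broken and
then follow a convention \cite{bhaskar,cigler,kpr}.

These results suggest that a fixed set of sufficiently patient users
has no need for a manager. His value must then lie in how long the
session has to be as the network grows. Known limits on cooperation in
large repeated games are driven by noisy monitoring \cite{pru,sw},
whereas our channel is noiseless. We know of no earlier result that
determines the required session length when all protocols and all
deviations are allowed.

We study this question for $n$ anonymous users who know $n$, hear the
channel, and have an effective session length $T$. We consider
symmetric Nash equilibria that are \emph{fair}, in that no user's
realized throughput exceeds $2/n$. The main results are these:
\begin{enumerate}
\item With a manager, the best utilization is
$\exp(-n\log_2 n/T)+o(1)$ (Proposition \ref{p:main}). In effect the
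first $n\log_2 n$ slots are lost and all later slots are used. The same
formula gives the best expected normalized Nash product over all
symmetric equilibria, fair or not (Corollary \ref{c:nash}).
\item If a single user can send noise that is heard as a collision,
the users can replace the manager with no asymptotic loss
(Proposition \ref{p:main}).
\item If users can only send a packet or wait, as in \cite{ps}, they
cannot replace him. The threshold for fair sharing is then $n^{4/3}$,
up to a factor of order $(\ln n)^{2/3}$ (Propositions \ref{p:collapse}
and \ref{p:rank}). The protocol for this case uses public
randomization.
\end{enumerate}

The obstacle in every case is that one user can pose as many, which is
known as a Sybil attack \cite{douceur}. Our impossibility results come
from a single inequality that bounds from below the profit of such an
attack against an arbitrary protocol. Several tools are borrowed. The
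inequality uses a change of sample size from the theory of stable
compression schemes \cite{cg}, and we combine it with a count of
feedback sequences in the spirit of Pippenger \cite{pip}. Naming
obedient stations that can only beep is known to take
$\Theta(n\log n)$ slots \cite{cdt}. That bound does not apply to our
channel, on which obedient users name themselves in $O(n)$ slots; here
the logarithm is forced by incentives. Our protocols use binary
countdown \cite{tan}, Bhaskar's idea of equalizing the payoffs of
winners and losers \cite{bhaskar}, and radio resource tests
\cite{newsome,monica,gnz}. A rank argument in Appendix A is modeled on
the topological approach to decision trees \cite{kss,forman}.

Section 2 describes the model. Section 3 finds the optimal utilization
with intervention, and Section 4 treats users who have neither a
manager nor noise. Section 5 discusses the assumptions, Section 6 gives
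numerical values, and Section 7 concludes.

\section{Dynamic Contention Game Model}
The model rests on the following assumptions.
\begin{enumerate}
\item There are $n\ge3$ users, and $n$ is commonly known. In each slot
$t=1,2,\ldots$, every user either sends a packet, at no cost, or waits.
\item A slot is \emph{idle} if nobody transmits, a \emph{success} if
the only transmission is one packet, and a \emph{collision} otherwise.
Everybody hears this feedback.
\item A packet may carry any message, which everybody reads if the
packet succeeds. The channel does not identify senders.
\item An independent public random signal is observed before each slot.
\item The discount factor is $\delta=1-1/T$, where $T\ge2$ is called
the \emph{session length}.
\end{enumerate}
The realized throughput of user $i$ is
\[
x_i=\frac1T\sum_{t\ge1}\delta^{t-1}
\mathbf 1\{\text{the packet of user $i$ succeeds in slot $t$}\},
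\]
so that $\sum_i x_i\le1$. User $i$ maximizes $\Ex x_i$. (The valuations
of \cite{ps} only rescale payoffs.)

We compare three settings. In the \emph{managed} setting there is a
manager with the same actions and the same feedback as a user. His
packets have no value. In the \emph{noise} setting there is no manager,
but a user has a third action, sending noise, which always produces a
collision. In the \emph{bare} setting there is neither a manager nor
noise.

A strategy maps a private \emph{seed}, uniform on $[0,1]$, and the
public history measurably to an action. All seeds are independent. A
\emph{protocol} consists of a strategy $g$ to which the manager, if
present, is committed, and one strategy $\sigma$ for all users. The use
of a common strategy expresses anonymity.

\begin{definition}
A protocol is an \emph{equilibrium} if no user can increase its
expected throughput by switching to any other strategy. It is
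\emph{fair} if, when everybody follows it, $x_i\le2/n$ for all $i$
almost surely. Its \emph{utilization} is $\Ex\sum_i x_i$.
\end{definition}

Let $\tman(n,T)$, $\tnoise(n,T)$ and $\tbare(n,T)$ be the suprema of
the utilization over fair equilibria in the three settings. We say that
the network \emph{collapses} when all users send packets forever. No
single deviator succeeds after a collapse, so immediate collapse is a
fair equilibrium with utilization zero.

Both of our protocols end in time division, using a device of Sorin
\cite{sorin}. Let $T\ge n$, and let $w_1,\ldots,w_n\ge0$ be entitlements
that sum to $T$. The \emph{greedy schedule} gives slot $t$ to an index
with the largest remaining entitlement and reduces that entitlement by
$\delta^{t-1}$. Before slot $t$ the entitlements sum to
$\delta^{t-1}T$, so the largest is at least $\delta^{t-1}$. They
therefore stay nonnegative and tend to zero, and index $r$ receives
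slots of total weight exactly $w_r$. If the entitlements are equal, the
first $n$ slots go to different indices.

Users with preassigned indices could follow this schedule from the
start, and nobody could gain because every slot would be occupied. The
difficulty is to assign the indices.

\section{Contention Game with Intervention}
\subsection{Equilibrium with Census-based Intervention}
While the manager transmits, no user can deliver a packet, but the
feedback still shows whether some user transmitted. We use this to take
a census in which there is nothing to steal. Put
\[
\ell=\lceil\log_2(n\ln n)\rceil,\qquad M=n2^\ell,\qquad
R=n(\ell+4),\qquad W=T/n,\qquad \rho=W^{-1/2}.
\]
A \emph{name} consists of a group in $\{1,\ldots,n\}$ and a string of
$\ell$ bits. Let $p$ be the probability that $n$ independent uniform
names are distinct. Then $p\ge1-n^2/(2M)\ge1-1/(2\ln n)$.

Play starts with \emph{rounds} of $R$ slots. In the managed setting,
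the manager sends a packet in every slot of a round, and a user
\emph{signals} by sending a packet. In the noise setting, a user
signals by sending noise, and any success during a round causes a
collapse. Otherwise, in both settings, a slot is \emph{busy} if it is a
collision and \emph{clear} if it is not. Packets carry no messages. In
each round every user draws a fresh uniform name, and play proceeds as
follows.
\begin{enumerate}
\item \emph{Census.} The groups are treated in order. In an opening
slot, the users of the current group whose names are not yet listed
signal. If this slot is clear, the next group begins. If it is busy,
the next $\ell$ slots spell a string, with busy read as 1 and clear as
0. In each of these slots, an unlisted user of the group signals if its
string starts with the bits spelled so far followed by 1. The resulting
name is listed, and the group has another opening slot. The network
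collapses if the strings listed in a group are not strictly decreasing
in lexicographic order, or if an opening slot is busy after $n$ names
have been listed. The census takes at most $n(\ell+2)$ slots.
\item \emph{Restart.} If fewer than $n$ names are listed, all users
signal for the rest of the round, and a new round begins.
\item \emph{Check.} If $n$ names are listed, each name in turn gets two
slots. Each of its holders independently signals in the first slot with
probability $\rho$, and otherwise in the second. The network collapses
unless exactly one of the two slots is busy.
\item \emph{Sharing.} After the check the manager is silent. The names
share the channel by the greedy schedule, with entitlement $W$ each.
Any slot that is not a success causes a collapse.
\end{enumerate}

\begin{proposition}\label{p:census}
Suppose that $W\ge4$ and $\delta^{-R}+\sqrt W\le p\,\delta^R W/2$. In
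the managed setting and in the noise setting, the census protocol is an
equilibrium. All users have the same realized throughput, and the
utilization is
\begin{equation}\label{eq:util}
\frac{p\,\delta^R}{1-(1-p)\delta^R}.
\end{equation}
\end{proposition}

\pf The proof is given in Appendix A. \eop

The equilibrium is exact, so even deviations that pay only in rare
events must be ruled out. When other users happen to share names, a
deviator could fill the vacancies with names of its own. The check
deters this. The bias $\rho$ is small so that the check does not, in
turn, tell a deviator much about which names are vacant.

\subsection{Impersonation}
We now consider an arbitrary protocol in any of the three settings. Let
$\Pb_N$ be the law of play when $N$ users follow $\sigma$, although the
protocol was designed for $n$.

Fix positive integers $H$, $s$, $b$, and $m\le n$. A success of a user
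is \emph{counted} if that user has had fewer than $b$ earlier
successes. Let $E$ be the event that at least $s$ counted successes
occur in the first $H$ slots. Let $\theta$ be the slot of the $s$-th
counted success if $E$ occurs, and let $\theta=H$ otherwise.

For the analysis only, call $n-m$ fixed users \emph{early} and the
others \emph{late}. We define two notions recursively for $t\le\theta$.
Slot $t$ is \emph{covered} if the transmissions of the manager, the
early users, and the late users exposed before $t$ would by themselves
produce a collision. A late user is \emph{exposed} in the first
uncovered slot in which it transmits. Let $K$ be the number of late
users who are not exposed in any slot up to $\theta$. Let $Q$ be the
set of seeds with which $\sigma$, given the realized public history,
waits in every uncovered slot up to $\theta$. Let $q$ be the measure of
$Q$.

\begin{proposition}\label{p:imp}
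(i) For every protocol, integer $k\ge1$ and $q_0>0$,
\[
\Pb_n(K<k)\le\Pb_n(q<q_0)+\frac{k}{mq_0}.
\]
(ii) Let $j$ be a positive integer such that
\begin{equation}\label{eq:cond}
j^2\le n\qquad\text{and}\qquad
\frac{Hj^2}{n^2}+\frac{2bHj}{sn}\le\frac12 .
\end{equation}
Then every equilibrium satisfies
\begin{equation}\label{eq:key}
\Pb_n(E)\le\Pb_n(K<2j^2)+2\sqrt{\frac{T}{js\,\delta^H}} .
\end{equation}
\end{proposition}

\pf The proof is given in Appendix B. \eop

Unexposed users have left no trace in the feedback. While there are $K$
of them, the protocol cannot reliably notice about $\sqrt K$ additional
users. If it hands out many successes at that stage, one user can
profit by simulating the additional ones.

\subsection{Optimal Utilization}
\begin{proposition}\label{p:start}
Fix $\epsilon\in(0,1)$. Let $2\le T\le n\ln^2 n$ and
$H=\lfloor\min\{(1-\epsilon)n\log_2 n,\;T/\epsilon\}\rfloor$. In each of
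the three settings, the probability that at least $n/\ln n$ different
users succeed in the first $H$ slots tends to zero as $n\to\infty$,
uniformly over $T$ and over all equilibria, fair or not.
\end{proposition}

\pf The proof is given in Appendix C. \eop

Together with Proposition \ref{p:census}, this determines what
intervention can achieve.

\begin{proposition}\label{p:main}
As $n\to\infty$, uniformly in $T\ge2$,
\[
\tman(n,T)=e^{-n\log_2 n/T}+o(1)\qquad\text{and}\qquad
\tnoise(n,T)=e^{-n\log_2 n/T}+o(1).
\]
\end{proposition}

\pf It suffices to treat sequences along which
$n\log_2 n/T\to a\in[0,\infty]$. The lower bound is trivial if
$a=\infty$. If $a<\infty$, then $W\to\infty$, $p\to1$ and
$\delta^R\to e^{-a}$. Proposition \ref{p:census} applies for large $n$
and gives a fair equilibrium whose utilization tends to $e^{-a}$.

The upper bound is trivial if $a=0$. If $a>0$, Proposition
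\ref{p:start} applies for large $n$. With probability $1-o(1)$, fewer
than $n/\ln n$ users succeed in the first $H$ slots. By fairness their
throughputs sum to at most $2/\ln n$, and those of the other users sum
to at most $\delta^H$. Finally,
$\limsup\delta^H\le\max\{e^{-(1-\epsilon)a},e^{1-1/\epsilon}\}$, and we
let $\epsilon\to0$. \eop

The manager of the census protocol does not need to punish anybody. He
jams while the users coordinate, and then he is silent. No use of
messages, public signals or private randomization improves on this
asymptotically.

\section{Contention Game without a Manager}
In the bare setting a user could physically do what the manager does.
It would, however, deliver a packet in every clear slot, so the job is
itself worth stealing. The next result shows that no fair arrangement
avoids this problem.

\begin{proposition}\label{p:collapse}
If $T=o\big(n^{4/3}/(\ln n)^{2/3}\big)$, then $\tbare(n,T)\to0$.
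\end{proposition}

\pf The proof is given in Appendix D. \eop

The exponent $4/3$ cannot be increased, because a user cannot collide
with itself and can be caught by being asked to. Let
$L=\lceil n^{1/3}\rceil$ and $h_k=1+\frac12+\cdots+\frac1k$. The
\emph{ranking protocol} has stages $r=1,\ldots,n$, each with two parts.
\begin{enumerate}
\item \emph{Contention.} In each slot, every user without a rank sends
a packet with probability $1/(n-r+1)$. The first user to succeed takes
rank $r$.
\item \emph{Tests.} In each of the next $L$ slots, the public signal
selects $d\in\{1,\ldots,n\}$ with probability $1/(dh_n)$. If $d<r$, the
holders of ranks $r$ and $r-d$ send packets. If $d\ge r$, all users do.
The network collapses unless the slot is a collision.
\end{enumerate}
After stage $n$ the ranks share the channel by the greedy schedule with
entitlements $w_1,\ldots,w_n$. Any user left without a rank sends in
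every slot.

\begin{proposition}\label{p:rank}
For all sufficiently large $n$ and all $T\ge10n^{4/3}$, there are
entitlements for which the ranking protocol is a fair equilibrium of
the bare setting, and
\[
\tbare(n,T)\ge1-2n^{4/3}/T .
\]
\end{proposition}

\pf The proof is given in Appendix E. \eop

A user who takes a second rank forfeits its share, which is about $T/n$
packets. The tests let it take only $O(\sqrt{n/L})$ ranks on average,
and they use $nL$ slots. Balancing $T/n$, $\sqrt{n/L}$ and $L$ gives
$T=n^{4/3}$. Propositions \ref{p:main} and \ref{p:collapse} yield a
range in which the manager makes all the difference.

\begin{corollary}
If $T/(n\ln n)\to\infty$ and $T=o\big(n^{4/3}/(\ln n)^{2/3}\big)$, then
$\tman(n,T)\to1$ and $\tbare(n,T)\to0$.
\end{corollary}

\section{Requirements and Their Relaxation}
\subsection{Fairness}
In \cite{ps} the manager selects his target by the Nash product. If we
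apply that criterion to realized throughputs, the fairness constraint
can be dropped from Proposition \ref{p:main}.

\begin{corollary}\label{c:nash}
In the managed setting and in the noise setting, the supremum of
$\Ex\big[n(x_1\cdots x_n)^{1/n}\big]$ over all equilibria is
$e^{-n\log_2 n/T}+o(1)$, uniformly in $T\ge2$.
\end{corollary}

\pf The quantity inside the expectation is at most $\sum_i x_i\le1$.
It equals $\sum_i x_i$ in the census protocol, which gives the lower
bound. For the upper bound we follow the proof of Proposition
\ref{p:main}, with $s=\lceil n/\ln n\rceil$. With probability $1-o(1)$,
some $n-s$ users have total throughput at most $\delta^H$. The
inequality of arithmetic and geometric means then gives
\[
n(x_1\cdots x_n)^{1/n}\le
\Big(\frac{n\delta^H}{n-s}\Big)^{1-s/n}\Big(\frac ns\Big)^{s/n}
=\delta^H+o(1),
\]
and we conclude as before. \eop

Proposition \ref{p:collapse} does use the fairness constraint, although
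any constant in place of 2 would serve. We make no claim about bare
protocols that let a few users collect far more than their share.

\subsection{Information and Equilibrium}
The impossibility results allow messages and public signals. The census
protocol needs neither, and the ranking protocol needs only public
signals. Both protocols rely on exact knowledge of $n$ and on
error-free feedback. They are Nash equilibria against all deviations of
one user. We do not claim uniqueness, sequential rationality at every
history, or resistance to coalitions.

\section{Illustrative Results}
Table 1 evaluates (\ref{eq:util}). The hypothesis of Proposition
\ref{p:census} holds for every entry. For comparison, the last column
shows $(1-1/n)^{n-1}$, the utilization at the best symmetric target
with fixed transmission probabilities.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & $R$ & $T=3R$ & $T=10R$ & $T=100R$ & Fixed probabilities\\
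\hline
10 & 90 & 0.69 & 0.89 & 0.99 & 0.39\\
100 & 1300 & 0.70 & 0.90 & 0.99 & 0.37\\
1000 & 17000 & 0.70 & 0.90 & 0.99 & 0.37\\
\hline
\end{tabular}

\medskip Table 1. Utilization of the census protocol
\end{center}
The census protocol is therefore effective in small networks as well.
The separation from the bare setting is asymptotic, and our bounds do
not establish it at these sizes.

\section{Conclusion}
For anonymous users who hear the channel and know their number,
intervention can serve as a coordination device. Fair sharing then
costs $(1+o(1))n\log_2 n$ slots, in the sense of Proposition
\ref{p:main}. Users who can send noise can do the manager's work
equally well. Users who can only send packets need sessions of
$n^{4/3+o(1)}$ slots to share the channel fairly. It remains open to
close the factor $(\ln n)^{2/3}$ between Propositions \ref{p:collapse}
and \ref{p:rank}, and to find the thresholds when the feedback has
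errors.

\appendix
\section{Proof of Proposition \ref{p:census}}
We measure payoffs in discounted packets, that is, by $Tx_i$. If
everybody follows the protocol, the census lists exactly the names that
were drawn, and sharing begins as soon as they are distinct. The
realized throughputs are equal, and the payoff $U$ of a user satisfies
\[
U=\delta^R\big(pW+(1-p)U\big).
\]
The utilization $U/W$ is thus given by (\ref{eq:util}), and
$p\delta^RW\le U\le W$. With $c=\delta^{-R}$, the hypothesis implies
\begin{equation}\label{eq:small}
\rho\le1/2\qquad\text{and}\qquad c+\sqrt W\le U/2 .
\end{equation}

A restart begins a fresh copy of the game. It is therefore enough to
consider a deviator who follows the protocol from the second round on,
if there is one. Induction then covers deviations in finitely many
rounds, and discounting covers the rest. By conditioning on its seed
and on the public signals, we may take the deviator to be
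deterministic. Let $Y$ be its payoff, valued at slot $R+1$. We must
show that
\begin{equation}\label{eq:goal}
\Ex Y\le U+p(W-U).
\end{equation}
After a restart, the conditional expectation of $Y$ is $U$. If the
network collapses during the round, the deviator has at most one
success, so $Y\le c$.

Let $X$ be the set of names of the other $n-1$ users. It determines the
course of the census. If the census ends without a collapse, its list
$S(X)$ contains $X$, because a group ends only with a clear opening
slot. Unless a list of $n$ names is produced, $\Ex[Y\mid X]\le U$.

\medskip\noindent\textbf{Step 1.} \emph{If $|X|<n-1$, then
$\Ex[Y\mid X]\le U$.}

Let $|X|=n-1-u$ with $u\ge1$, and suppose that $|S(X)|=n$. If $h$ of
the other users hold a name, they all choose the same check slot with
probability $\rho^h+(1-\rho)^h\le(1-\rho)^{h-1}$. The check is thus
passed with probability at most $(1-\rho)^u$. If it is passed, a shared
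name causes a collapse within the first $n$ sharing slots. Until then
the deviator can succeed only in the slots of the $u+1$ names outside
$X$. Since $(u+1)(1-\rho)^u\le\sum_{i\ge0}(1-\rho)^i=\sqrt W$, we get
$\Ex[Y\mid X]\le c+\sqrt W\le U$.

\medskip\noindent\textbf{Step 2.} \emph{Let $\mathcal S$ be the family
of $n$-sets of the form $S(X)$ with $|X|=n-1$. Then
$|\mathcal S|\le\binom{M-1}{n-1}$.}

Write 1 for busy and 0 for clear. A group with listed strings
$y_1>\cdots>y_k$ has the record $1y_11y_2\cdots1y_k0$. Hence the record
of a census and its list $S$ determine each other, and the record is
the one that obedient users with the names in $S$ would produce. In
particular, along this record no name in $S$ calls for a signal in a
clear slot.

Suppose that $S(X)$ and $S(X')$ are different members of $\mathcal S$
and that $X\subset S(X')$. Consider the first slot in which their
records differ. The deviator takes the same action there in both cases.
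If the slot were clear under $X'$, the deviator would wait and no name
in $S(X')$ would call for a signal, so the slot would be clear under
$X$ too. It is therefore busy under $X'$, and the record of $S(X')$ is
lexicographically larger than that of $S(X)$.

For an $n$-set $S$, let $\partial S$ be the formal sum modulo 2 of its
$(n-1)$-subsets. In any nonempty subfamily of $\mathcal S$, take the
member $S(X)$ with the largest record. No other member of the subfamily
contains $X$, so the vectors $\partial S$ of the subfamily do not sum
to zero. The vectors $\partial S$, $S\in\mathcal S$, are thus linearly
independent. Now fix a name $y_0$. If $y_0\notin S$, then
\[
\partial S=\sum_{y\in S}\partial\big((S\setminus\{y\})\cup\{y_0\}\big),
\]
because each set containing $y_0$ that occurs on the right occurs
twice. All these vectors therefore lie in the span of the
$\binom{M-1}{n-1}$ vectors $\partial S$ with $y_0\in S$.

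\medskip\noindent\textbf{Step 3.} \emph{For each $S\in\mathcal S$, the
sum of $\Ex[Y\mid X]-U$ over the $(n-1)$-sets $X$ with $S(X)=S$ is at
most $W-U$.}

Call $y\in S$ a candidate if $S(S\setminus\{y\})=S$, and refer to
$X=S\setminus\{y\}$ as case $y$. Let $k$ be the number of candidates.
Say that the deviator \emph{survives} if no collapse is triggered up to
and including the $n$-th sharing slot. In case $y$, the only sharing
slots in which it can succeed are those of $y$. So $Y\le W$ if it
survives, and $Y\le c\le W$ if it does not. This settles $k=1$.

For $k\ge2$, couple the cases by giving each name in $S$ one coin that
selects its check slot. We claim that the deviator cannot survive in
two cases $y\ne y'$ whose coins both select the second slot. Suppose
that it does. The two census records agree, and we show by induction
that the check records agree. At a name other than $y$ and $y'$,
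survival forces the busy slot to be the one selected by the coin. At
the name $y$, another user signals in the second slot in case $y'$, so
the deviator must wait in the first slot in that case. It has seen the
same history in case $y$, so it waits there too. The pair of slots then
reads clear, busy in both cases. The name $y'$ is treated
symmetrically. The histories thus agree until the first sharing slot
that belongs to $y$ or $y'$. In that slot survival requires the
deviator to send in one case and to wait in the other, a contradiction.

On average $k\rho$ candidates have a coin that selects the first slot.
The expected number of cases in which the deviator survives is
therefore at most $1+k\rho$. By (\ref{eq:small}), the sum in question
is at most
\[
(1+k\rho)W+kc-kU=W+k(\sqrt W+c-U)\le W-kU/2\le W-U .
\]

\medskip
Each $(n-1)$-set $X$ has probability $(n-1)!/M^{n-1}$, and
$p=\binom{M-1}{n-1}(n-1)!/M^{n-1}$. The three steps give
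(\ref{eq:goal}).

\section{Proof of Proposition \ref{p:imp}}
Let $\xi$ denote the manager's seed together with all public signals.
Here and in Appendices C and D we use the following \emph{symmetry}.
Label the users in increasing order of their seeds. Given $\xi$ and the
unordered set of seeds, the play is determined, and the labels of any
group of users fixed in advance form a uniformly random subset of the
given size.

\medskip\noindent\textbf{Step 1.} \emph{Changing the number of users.}

Deleting an unexposed late user, or adding a late user whose seed is in
$Q$, changes nothing up to slot $\theta$. The feedback, the successful
packets, the covered slots, the exposed users and $\theta$ itself all
stay the same. This follows by induction over the slots, since a
covered slot is a collision in any case, and in an uncovered slot such
a user waits.

Consequently, a given set of $d$ late users is the exposed set if and
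only if two conditions hold. First, in the \emph{reduced play} with
only these $d$ late users, all of them are exposed. Second, all other
late seeds lie in the set $Q$ of the reduced play. Let $\nu_d$ be the
law of $\xi$, the $n-m$ early seeds and $d$ late seeds, restricted to
the first condition. Both $q$ and $\mathbf 1_E$ are functions of the
reduced play. With $m+i$ late users, every nonnegative function $f$ of
the reduced play that is symmetric in the late seeds satisfies
\[
\Ex_{n+i}f=\sum_{d=0}^{m+i}\binom{m+i}{d}\int f\,q^{m+i-d}\,d\nu_d .
\]
Comparing this term by term with the case $i=0$, in which $d=m-K$,
gives
\begin{equation}\label{eq:change}
\Ex_{n+i}f\ge\Ex_n\big[f\Lambda_i\mathbf 1\{K\ge-i\}\big],\qquad
\Lambda_i=\binom{m+i}{m-K}\binom{m}{m-K}^{-1}q^{\,i}.
\end{equation}
(For negative $i$, note that $q>0$ almost surely when $K\ge1$.)

Taking $i=1$ and $f=1$ gives $\Ex_n[(m+1)q/(K+1)]\le1$. Part (i)
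follows by Markov's inequality.

Next, when $K\ge2j^2$, the powers of $q$ cancel in the product
\[
\Lambda_j\Lambda_{-j}
=\prod_{i=1}^j\frac{m+i}{m-j+i}\cdot\frac{K-j+i}{K+i}
\ge\Big(1-\frac jK\Big)^j\ge\frac12 .
\]
Let $F=E\cap\{K\ge2j^2\}$. If $F$ is nonempty, then $j\le m$, and the
Cauchy--Schwarz inequality and (\ref{eq:change}) give
\begin{equation}\label{eq:cs}
\tfrac12\,\Pb_n(F)^2\le
\Ex_n[\mathbf 1_F\Lambda_j]\;\Ex_n[\mathbf 1_F\Lambda_{-j}]
\le\Pb_{n+j}(E).
\end{equation}

\medskip\noindent\textbf{Step 2.} \emph{The deviation.}

One user runs $j+1$ copies of $\sigma$ with independent seeds. It waits
if all copies wait, repeats the action of the copy if exactly one
transmits, and sends a packet if several transmit. Compare the result
with the play of $n+j$ separate users who have the same seeds. In that
play, let $J$ be the set of copies and $A_t$ the set of users who
transmit in slot $t$. Call slot $t\le H$ \emph{bad} if $|A_t|\ge2$ and
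$A_t\subseteq J$. If no slot is bad, the two plays have the same public
history for $H$ slots, and every success of a copy is a success of the
deviator.

By symmetry we may fix a play in $E$ and take $J$ to be uniformly
random. Let $c_i\le b$ be the number of the first $s$ counted successes
that belong to user $i$. Let $d_i$ be the number of slots $t\le H$ with
$i\in A_t$ and $|A_t|=2$, so that $\sum_i d_i\le2H$. Given $i\in J$,
each of these $d_i$ slots is bad with probability at most $j/n$. Any
other slot with $|A_t|\ge2$ has at least two transmitters besides $i$,
and is bad with probability at most $j^2/n^2$. The deviator's expected
number of successes in the first $H$ slots is therefore at least
\[
\frac{j+1}{n+j}\sum_i c_i\Big(1-\frac{d_ij}{n}-\frac{Hj^2}{n^2}\Big)
\ge\frac{j+1}{n+j}\cdot\frac s2\ge\frac{js}{2n},
\]
by (\ref{eq:cond}). Its expected throughput is thus at least
$\delta^Hjs\,\Pb_{n+j}(E)/(2nT)$. In equilibrium every user has
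expected throughput at most $1/n$, so
$\Pb_{n+j}(E)\le2T/(js\delta^H)$. With (\ref{eq:cs}) this proves
(\ref{eq:key}).

\section{Proof of Proposition \ref{p:start}}
We apply Proposition \ref{p:imp} with
\[
b=1,\quad s=\lceil n/\ln n\rceil,\quad m=\lceil n/\ln^3n\rceil,\quad
j=\lfloor n^{\epsilon/8}\rfloor,\quad k=2j^2,\quad
q_0=n^{-1+\epsilon/2}.
\]
Then $E$ is the event in the statement, and (\ref{eq:cond}) holds for
large $n$. Since $\delta^T\ge1/4$, we have
$\delta^H\ge4^{-1/\epsilon}$. Both $T/(js\delta^H)$ and $k/(mq_0)$ tend
to zero. It remains to show that $\Pb_n(q<q_0)\to0$.

Call an early user \emph{exceptional} if it transmits in an uncovered
slot $t\le\theta$. In such a slot it sends a packet, and the manager
and the other early users wait. So it succeeds unless a late user
transmits. At most $s$ different users succeed up to slot $\theta$. If
a slot has exactly one early transmitter and at least one late
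transmitter, then one of the two transmitting users with the smallest
seeds is late. By symmetry this has probability at most $2m/n$. The
expected number of such slots among the first $H$ is at most
$2Hm/n=o(s)$. Hence, with probability $1-o(1)$, there are at most $2s$
exceptional users.

Fix a set $Z$ of $2s$ early users. Condition on $\xi$, the late seeds
and the seeds of $Z$. For $z\in\{0,1\}^H$, consider a fictitious play
in which only the manager, the late users and $Z$ take part, and in
which every slot with $z_t=1$ is turned into a collision. Define its
stopping slot as $\theta$ was defined. Let $Q_z$ be the set of seeds
that wait, given its history, in all slots with $z_t=0$ up to the
stopping slot. The set $Q_z$ does not depend on the remaining $n-m-2s$
early seeds.

Suppose that $Z$ contains all exceptional users, and let $z$ mark the
covered slots. By induction over the slots, the fictitious play then
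agrees with the real play up to $\theta$. So $Q=Q_z$, and all the
remaining early seeds lie in $Q_z$. For fixed $Z$ and $z$ such that
$Q_z$ has measure less than $q_0$, this has conditional probability at
most $q_0^{\,n-m-2s}$. Summing over $Z$ and $z$ gives
\[
\Pb_n(q<q_0)\le o(1)+2^{n+H}q_0^{\,n-m-2s}.
\]
The binary logarithm of the last term is at most
\[
n+(1-\epsilon)n\log_2n-(1-\epsilon/2)(1-o(1))\,n\log_2n,
\]
which tends to $-\infty$. All the estimates are uniform in $T$ and in
the protocol.

\section{Proof of Proposition \ref{p:collapse}}
Consider a fair equilibrium of the bare setting, and fix
$\epsilon\in(0,1)$. If the first success occurs in slot $t$, fairness
requires $\delta^{t-1}\le2T/n$, and $\sum_i x_i\le\delta^{t-1}$. The
utilization is therefore at most $2\epsilon$ when $T<\epsilon n$.
Assume from now on that $T\ge\epsilon n$, and put
\[
H=\lfloor T/\epsilon\rfloor,\qquad \eta=4^{-1/\epsilon}\le\delta^H,
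\qquad r=\lceil2\log_2n\rceil,\qquad m=\lfloor n/(4r)\rfloor,
\]
\[
s=\lfloor\epsilon m\rfloor,\qquad
b=\lceil2T/(\eta n)\rceil,\qquad
j=\lceil T/(\epsilon^2\eta s)\rceil .
\]
By fairness no user has more than $b$ successes in the first $H$ slots,
so under $\Pb_n$ all these successes are counted. We have $b=O(T/n)$
and $j=O(T\ln n/n)$. Hence $j^2=o(m)$ and
\[
\frac{Hj^2}{n^2}+\frac{2bHj}{sn}=O\Big(\frac{T^3\ln^2n}{n^4}\Big)=o(1).
\]
For large $n$, Proposition \ref{p:imp}(ii) gives
\begin{equation}\label{eq:D}
\Pb_n(E)\le\Pb_n(K<m/2)+2\epsilon .
\end{equation}
We bound the first term by showing that late users cannot be exposed
much faster than successes occur.

Let $\mathcal F_t$ be generated by $\xi$, the early seeds, and the
identities and seeds of the late users exposed before slot $t$. It
determines whether $t\le\theta$ and, if so, the public history before
$t$ and whether $t$ is covered. Let $K_t$ be the number of late users
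still unexposed before slot $t$. By the first paragraph of Step 1 in
Appendix B, applied to the slots before $t$, their seeds are, given
$\mathcal F_t$, independent and uniform on the set of seeds that wait
in all earlier uncovered slots. In an uncovered slot $t\le\theta$, the
number $X_t$ of newly exposed users is therefore conditionally binomial
with $K_t$ trials. Let $\lambda_t$ be its conditional mean. An
uncovered slot $t\le\theta$ with $K_t\ge m/2$ is called \emph{heavy} if
$\lambda_t>1/2$, and \emph{light} otherwise.

\medskip\noindent\textbf{Case 1.} \emph{Heavy slots.}

For large $n$ we have $m/2\ge r$. In a heavy slot, comparison with a
binomial variable of mean $1/2$ gives
\[
\Pb_n(X_t\ge r\mid\mathcal F_t)\ge
\binom{K_t}{r}(2K_t)^{-r}\Big(1-\frac1{2K_t}\Big)^{K_t}
\ge\tfrac12(2r)^{-r}.
\]
On the other hand, if an uncovered slot has at least $r$ transmitters,
then at least $r-1$ of the $r$ transmitters with the smallest seeds are
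late. By symmetry this has probability at most
$r(m/n)^{r-1}\le r(4r)^{1-r}$. Hence
\[
\Pb_n(\text{slot $t$ is heavy})\le2(2r)^r\,r(4r)^{1-r}
=8r^22^{-r}\le8r^2/n^2 .
\]
Since $H=O(n^{4/3})$, with probability $1-o(1)$ there is no heavy slot.

\medskip\noindent\textbf{Case 2.} \emph{Light slots.}

In an uncovered slot, at most one early or previously exposed user
transmits. There is no manager and no noise. So if one such user
transmits, it succeeds when $X_t=0$, which has conditional probability
at least $1-\lambda_t$. If none does, a user succeeds when $X_t=1$,
which has conditional probability at least $\lambda_t(1-\lambda_t)$. In
a light slot both bounds are at least $\lambda_t/2$. There are at most
$s$ successes up to slot $\theta$, so
\[
\Ex_n\sum_{t\text{ light}}X_t=\Ex_n\sum_{t\text{ light}}\lambda_t
\le2s\le2\epsilon m .
\]

\medskip
If $K<m/2$ and no slot is heavy, then more than $m/2$ users are exposed
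in light slots. By Markov's inequality,
$\Pb_n(K<m/2)\le4\epsilon+o(1)$, and (\ref{eq:D}) gives
$\Pb_n(E)\le6\epsilon+o(1)$. Outside $E$ there are fewer than $s$
successes in the first $H$ slots. The utilization is thus at most
\[
\Pb_n(E)+s/T+\delta^H\le6\epsilon+e^{-1/\epsilon}+o(1),
\]
uniformly over fair equilibria. Letting $\epsilon\to0$ completes the
proof.

\section{Proof of Proposition \ref{p:rank}}
Payoffs are again measured in discounted packets.

\medskip\noindent\textbf{Step 1.} \emph{Entitlements.}

Suppose that everybody follows the protocol. A contention slot of stage
$r$ is a success with probability $P_r=(1-1/k)^{k-1}\ge1/e$, where
$k=n-r+1$ and $P_n=1$. The expected time until sharing is at most
$n(L+e)\le2n^{4/3}$ for large $n$. Let the state $z$ record the stage
and whether the current slot is a contention slot or a given test slot.
Let $D(z)$ be the expected discount factor from a slot in state $z$ to
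the first sharing slot. Let $D_r$ be the same factor from the
successful slot of stage $r$. Since $\delta^t\ge1-t/T$, all these
numbers are at least $1-2n^{4/3}/T\ge4/5$. For the contention state $z$
of stage $r$,
\begin{equation}\label{eq:rec}
D(z)=P_rD_r+(1-P_r)\delta D(z),\qquad\text{and hence}\qquad
D(z)\le D_r .
\end{equation}
Set $w_r=V-1/D_r$, with $V$ chosen so that $\sum_r w_r=T$. Then
$V\ge T/n$ and $|w_r-T/n|\le1$. A user's realized payoff is at most
$T/n+2\le2T/n$, so the protocol is fair. With $G=5n^{1/3}$, we also
have
\begin{equation}\label{eq:G}
w_{r'}D_r\ge\tfrac45\big(10n^{1/3}-1\big)\ge G
\qquad\text{for all $r$ and $r'$.}
\end{equation}

\medskip\noindent\textbf{Step 2.} \emph{From any history at which a
deviator takes a second rank, its expected number of successes, that
one included, is at most $G$.}

Some other user will be left without a rank, so the deviator gets
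nothing from sharing. It has at most one success in test slots, since
such a success causes a collapse. Each of its other successes gives it
a rank. Let $r_1<r_2<\cdots$ be the ranks that it takes from this
history on.

If a test in stage $r_i$ selects $d=r_i-r_l$ for some $l<i$, no other
user transmits, and the test fails. Given the history before the tests
of that stage, they are all passed with probability at most
\[
\exp\Big(-\frac L{h_n}\sum_{l<i}\frac1{r_i-r_l}\Big).
\]
Let $I_v$ indicate that the deviator takes $r_1,\ldots,r_v$ and passes
the tests of these stages. By induction on $v$,
\[
\Ex\Big[I_v\exp\Big(\frac L{h_n}\sum_{l<i\le v}\frac1{r_i-r_l}\Big)\Big]
\le1 .
\]
For $1\le a\le v/2$, the $v-a$ differences $r_{l+a}-r_l$ sum to at most
$an$. By the Cauchy--Schwarz inequality, their reciprocals sum to at
least $v^2/(4an)$. The double sum is therefore at least
$v^2h_{\lfloor v/2\rfloor}/(4n)$. For large $n$ and $v\ge n^{1/4}$ we
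have $h_{\lfloor v/2\rfloor}\ge h_n/5$, and so
$\Ex I_v\le\exp(-Lv^2/(20n))$. Taking more than $v$ ranks requires
$I_v=1$. The expected number of successes is thus at most
\[
2+n^{1/4}+\int_0^\infty e^{-Lv^2/(20n)}\,dv
=2+n^{1/4}+\sqrt{5\pi n/L}\le G
\]
for large $n$.

\medskip\noindent\textbf{Step 3.} \emph{Optimality.}

In state $z$, assign the value $VD(z)$ to a user with no rank, and the
value $w_{r'}D(z)$ to a user whose only rank is $r'$. Assign 0 after a
collapse, and treat the taking of a second rank as a final payment of
$G$, which is an upper bound by Step 2. We check that the payoff of the
current slot plus the discounted next value is, in expectation, at most
the current value, with equality for the prescribed actions.

\emph{A user with no rank, in a contention slot of stage $r$.} There
are $k-1$ other contenders. If the user sends, it succeeds with
probability $P_r$, and this is worth $1+w_rD_r=VD_r$. If it waits and
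$k\ge2$, another user succeeds with probability
$\frac{k-1}{k}(1-1/k)^{k-2}=P_r$, and this is also worth $VD_r$. By
(\ref{eq:rec}), both actions give $VD(z)$. If $k=1$, waiting gives only
$\delta VD(z)$.

\emph{A user with rank $r'$, in a contention slot of stage $r$.} There
are $k$ other contenders, and waiting gives $w_{r'}D(z)$. Sending
succeeds with probability $P'=(1-1/k)^k\le P_r$ and otherwise leaves
the state unchanged. By (\ref{eq:G}) and (\ref{eq:rec}), it gives
\[
P'G+(1-P')\delta w_{r'}D(z)
\le w_{r'}\big(P'D_r+(1-P')\delta D(z)\big)\le w_{r'}D(z).
\]

\emph{A test slot.} If the user has at most one rank, another user
transmits, so it cannot succeed. The prescribed action keeps its value.
The other action either keeps it or causes a collapse.

\emph{The start of sharing.} A user who has not taken a second rank now
has exactly one rank $r'$, since each other user has at most one. The
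slots of all other ranks are occupied. It therefore gets at most
$w_{r'}$, and it gets this by following the schedule.

The values are bounded and $\delta<1$. Iterating these inequalities
shows that no strategy gives more than $VD(z_0)$, where $z_0$ is the
initial state, and that the protocol gives exactly this. The protocol
is thus an equilibrium, and its utilization is
$nVD(z_0)/T\ge1-2n^{4/3}/T$.

\end{document}
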